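# Contextual Combinatorial Volatile Multi-armed Bandit with Dependent Base Arms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the contextual combinatorial volatile multi-armed bandit (CCV-MAB) without assuming that base arm outcomes are independent. The expected reward of $K$ base arms with contexts in $[0,1]^D$ is then an unknown function of $KD$ variables, for which existing methods give $\tilde O(T^{(KD+1)/(KD+2)})$ regret. We show that the factor $K$ can be removed from the exponent. Let $K,D\ge2$, let at most $A$ super arms be available per round, and let the outcomes be Lipschitz in the context on average. Under otherwise arbitrary dependence, the minimax regret is
$$\tilde\Theta\big(\min\{A^{1/(D+2)}\,T^{(D+1)/(D+2)},\ T^{(KD+1)/(KD+2)}\}\big).$$
For bounded $A$, this is the time order of the independent case, for every $K$. If only the expected reward is assumed Lipschitz, the minimax regret has $D+2$ in place of $D$ in the first term, so dependence costs exactly two dimensions. For submodular rewards, we obtain an approximation regret that is polynomial in $K$ and in the number of available base arms. Finally, the time order of the independent case is attainable in polynomial time when the outcomes are binary and Lipschitz in every hidden state. Under the noisy XOR conjecture, it is not attainable in polynomial time for $K\ge 3$ when they are only Lipschitz on average.

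## 1 INTRODUCTION

In a multi-armed bandit (MAB), a learner repeatedly chooses among actions with unknown rewards and sees feedback only on what it chose. In the combinatorial MAB, an action is a super arm made of several base arms [Chen et al., 2013]. In the volatile MAB, the available arms change between rounds [Kleinberg et al., 2010]. In the contextual MAB with similarity information, arms with nearby contexts behave alike [Slivkins, 2014].

CCV-MAB combines the three [Chen et al., 2018, Nika et al., 2020]. For $D$-dimensional contexts, the ACC-UCB algorithm of [Nika et al., 2020] has worst-case regret exponent $(D+1)/(D+2)$, whatever the number $K$ of selected base arms. This rests on the assumption that outcomes are independent and that their means determine the expected reward. Only one function of $D$ variables then has to be learned.

The motivating applications rarely satisfy this assumption. In crowdsourcing, a task succeeds if at least one assigned worker completes it, and all workers face the same task. In recommendation, all items are judged by the same user. A good super arm consists of base arms that fail on different occasions, and the means do not reveal which these are. To our knowledge, the only existing guarantee against the best available super arm in this situation treats each super arm as one point of $[0,1]^{KD}$. It gives the exponent $(KD+1)/(KD+2)$ [Slivkins, 2014].

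We ask whether independence is really what separates $D$ from $KD$, and show that it is not.

**Contribution and Comparison with the Related Works**

Let $A$ bound the number of super arms available in a round, and define
$$\Phi_d(T,A)=\min\Big\{A^{\frac1{d+2}}\,T^{\frac{d+1}{d+2}},\ T^{\frac{KD+1}{KD+2}}\Big\}.$$

- If the outcomes are Lipschitz on average, the minimax regret is $\Phi_D(T,A)$ up to logarithms. If only the expected reward is Lipschitz, it is $\Phi_{D+2}(T,A)$ (Theorems 1 and 2). For $D=2$ and $K=4$, as in the experiment of [Nika et al., 2020], the exponent for bounded $A$ drops from $9/10$ to $3/4$ and $5/6$, respectively.
- For submodular rewards and $(1-1/e)$-regret, $A$ can be replaced by the number of available base arms (Theorem 3).
- Our general algorithm takes exponential time. A polynomial-time algorithm exists under a stronger continuity assumption (Theorem 4). Without that assumption, polynomial time requires dimension at least $KD/2$, conditionally on a standard conjecture (Theorem 5).

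The main step shows that all expected reward functions arising from outcomes that are Lipschitz on average have an $\epsilon$-net of logarithmic size $\tilde O(\epsilon^{-D})$, although they have $KD$ variables.

Table 1: Comparison with related work. The last row gives $d$ in $T^{(d+1)/(d+2)}$ for volatile arms and bounded $A$.

| Properties | This work | [Nika et al., 2020] | [Chen et al., 2018] | [Slivkins, 2014] on super arms | [Slivkins et al., 2013] | [Simchowitz et al., 2016] |
|---|---|---|---|---|---|---|
| Volatile arms | Yes | Yes | Yes | Yes | No | No |
| Similarity information | Yes | Yes | Yes | Yes | Yes | No |
| Dependence may affect expected reward | Yes | No | No | Yes | Yes | Yes |
| Reward function | Lipschitz | Monotone, Lipschitz | Submodular | General | Maximum | Maximum |
| Dimension | $D$ or $D+2$ | $\le D$ | $D+1$ | $KD$ | – | – |

For additive rewards [Degenne and Perchet, 2016, Qin and Zhang, 2026], dependence does not change the expected reward. For submodular rewards and a fixed arm set, online greedy algorithms tolerate dependence [Radlinski et al., 2008, Streeter and Golovin, 2008], but they compete with a fraction of one fixed super arm. The closest model is that of [Slivkins et al., 2013]. That work introduced the binary form of our Assumption 2, and it lets each slot treat the earlier slots as a context in a product space. Planted parities were used for finite-armed lower bounds by [Simchowitz et al., 2016], and our lower bounds build on that idea.

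Our nets use Maurey's sampling argument [Pisier, 1981] and multilevel Monte Carlo [Heinrich, 2001, Giles, 2008]. Related arguments bound the entropy of convex hulls [Carl et al., 1999] and sketch coverage functions [Badanidiyuru et al., 2012]. Unlike the bounds of [Nika et al., 2020], ours are worst-case bounds in expectation and depend on $A$. Theorem 2 shows that this dependence is necessary.

Section 2 gives the model and Section 3 the algorithm. Section 4 proves the regret bounds, Section 5 treats computation, and Section 6 concludes.

## 2 PROBLEM FORMULATION

### 2.1 Base Arms, Hidden States and Rewards

Let $\mathcal X=[0,1]^D$ and $K,D\ge2$. In each round, a hidden state $\omega$ is drawn afresh from a fixed unknown distribution on an arbitrary space. Each base arm also has its own independent noise $U$, uniform on $[0,1]$. A base arm with context $x$ has outcome $r(x;\omega,U)\in[0,1]$, where $r$ is unknown and measurable. Since $\omega$ may be an entire random function on $\mathcal X$, any form of dependence is allowed.

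Write $r_k(x)=r(x;\omega,U_k)$ with independent $U_1,\dots,U_K$. A super arm is a list of $K$ distinct base arms. The reward function $u:[0,1]^K\to[0,1]$ is known, and a super arm with contexts $\boldsymbol x=(x_1,\dots,x_K)$ has expected reward
$$F(\boldsymbol x)=\mathbb E\,u(r_1(x_1),\dots,r_K(x_K)).$$

**Assumption 1.** *(Lipschitz reward) For some $B\ge1$, $|u(\boldsymbol r)-u(\boldsymbol r')|\le B\|\boldsymbol r-\boldsymbol r'\|_1$ for all $\boldsymbol r,\boldsymbol r'$.*

Assumption 1 holds throughout. We combine it with one of the following two conditions.

**Assumption 2.** *(Outcomes are Lipschitz on average) $\mathbb E|r_1(x)-r_1(x')|\le\|x-x'\|_2$ for all $x,x'\in\mathcal X$.*

For binary outcomes we take $r=\mathbb I\{U\le\mu_\omega(x)\}$, and Assumption 2 reads $\mathbb E|\mu_\omega(x)-\mu_\omega(x')|\le\|x-x'\|_2$. With a single state, this is the continuity assumption of [Nika et al., 2020]. In general, the functions $\mu_\omega$ may be discontinuous.

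**Assumption 3.** *(Lipschitz expected reward) The contexts of all available super arms lie in a product $\mathcal X_1\times\dots\times\mathcal X_K\subseteq\mathcal X^K$ on which $|F(\boldsymbol x)-F(\boldsymbol x')|\le B\sum_k\|x_k-x_k'\|_2$.*

Assumptions 1 and 2 imply Assumption 3 with $\mathcal X_k=\mathcal X$. Assumption 3 is what the $KD$-dimensional approach uses, and it places no continuity condition on the outcomes.

### 2.2 The Learning Problem

In round $t\in[T]$, the learner sees finitely many base arms, their contexts, and a nonempty set $\mathcal S^t$ of at most $A$ available super arms. Here $A,T\ge2$ are known. The arrivals are arbitrary, fixed in advance and unknown. The learner selects $S^t\in\mathcal S^t$ and observes its $K$ outcomes. With $\boldsymbol x^t_S$ denoting the contexts of $S$, the $\alpha$-regret is
$$R_\alpha(T)=\alpha\sum_{t=1}^T\max_{S\in\mathcal S^t}F(\boldsymbol x_S^t)-\mathbb E\sum_{t=1}^TF(\boldsymbol x^t_{S^t}),$$
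and the regret is $R(T)=R_1(T)$.

We call the problem *unconstrained* if at most $M$ base arms arrive in each round and every $K$-subset of them is available. This is the protocol of [Nika et al., 2020], and it has $A=\binom MK$.

**Example 1.** *Let $K=D=2$, $u=\max$, and $\omega=\pm1$ with equal probability. Let $\mu_\omega(x)=\frac12+\frac\omega2(x^{(1)}-\frac12)+\frac1{100}x^{(2)}$. Two workers at $(0,1)$ and one at $(1,0)$ have means $0.51$, $0.51$ and $0.5$. The first two fail together with probability $0.3026$, while a mixed pair fails with probability $0.1825$. Selecting the largest means therefore has linear regret, even if the means are known.*

### 2.3 Discretization of the Context Space

Level $h$ partitions $\mathcal X$ into $2^{hD}$ dyadic cells of side $2^{-h}$. Their centers are the nodes of level $h$, and $v_h(x)$ is the node whose cell contains $x$. Cells of level $h$ have diameter $\sqrt D2^{-h}$, and a node $v$ of level $h\ge1$ is within this distance of its parent $\mathrm{par}(v)$.

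Fix a depth $H\ge1$, let $\mathcal V$ be the set of nodes of levels $0,\dots,H$, and put
$$\ell=\lceil\log(8(2H+1)2^{HKD})\rceil,\qquad n_i=\ell\,2^{2H-i},\qquad W=\lceil2\sqrt DK\ell(H+1)(2H+1)2^{HD}\rceil.$$
Let $\langle\cdot\rangle$ denote entrywise rounding to an integer toward zero, and let clip denote projection onto $[0,1]$.

**Definition 1.** *(The multilevel family) A code is an integer array $z=(z_k(v))_{k\in[K],v\in\mathcal V}$. Its value at stage $i\ge-1$ is the function*
$$Y_i[z](\boldsymbol x)=u(\hat r_1,\dots,\hat r_K),\qquad \hat r_k=\mathrm{clip}\Big(\sum_{h=0}^H2^{h-i}z_k(v_h(x_k))\Big).$$
*The family $\mathcal F_H$ consists of all functions*
$$u(\boldsymbol 0)+\sum_{i=0}^{2H}\frac1{n_i}\sum_{j=1}^{n_i}\Big(Y_i[z^{i,j}]-Y_{i-1}[\langle z^{i,j}/2\rangle]\Big)\tag{1}$$
*whose codes satisfy $\sum_{i,j}\|z^{i,j}\|_1\le W$.*

**Definition 2.** *(The single-level family) The family $\mathcal F'_H$ consists of all averages of $\ell4^H$ functions of the form $\boldsymbol x\mapsto u(a_1(v_H(x_1)),\dots,a_K(v_H(x_K)))$, where each $a_k$ maps the nodes of level $H$ to $\{0,2^{-H},2\cdot2^{-H},\dots,1\}$.*

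**Remark 1.** *Both families describe $F$ by a sample of hidden states instead of a table of its values. The single-level family stores about $4^H$ states with about $2^{HD}$ numbers each. The multilevel family stores many states coarsely and few states finely, so that every stage takes about $2^{HD}$ numbers.*

## 3 THE LEARNING ALGORITHM

Our algorithm, *Multilevel Contextual Combinatorial Exponential Weights* (MCC-EW), runs Exp4 [Auer et al., 2002] with one expert for each function in the family. It uses $\mathcal F=\mathcal F_H$ under Assumption 2 and $\mathcal F=\mathcal F_H'$ under Assumption 3. It needs only the reward of the selected super arm, whereas our lower bounds allow full semi-bandit feedback.

**Algorithm 1** MCC-EW

> **Input:** $\mathcal F$, $A$, $T$.
> **Initialize:** $w_1$ uniform on $\mathcal F$, and $\eta=\sqrt{2\log|\mathcal F|/(AT)}$.
> **for** $t=1,\dots,T$ **do**
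> 1. Observe $\mathcal S^t$ and the contexts.
> 2. For each $f\in\mathcal F$, let $S_f$ be the first maximizer of $f(\boldsymbol x_S^t)$ in $\mathcal S^t$.
> 3. Draw $S^t$ from $p_t(S)=\sum_{f:S_f=S}w_t(f)$ and collect the reward $u_t$.
> 4. Set $\hat c_t(f)=\mathbb I\{S_f=S^t\}(1-u_t)/p_t(S^t)$ and $w_{t+1}(f)\propto w_t(f)e^{-\eta\hat c_t(f)}$.

## 4 REGRET ANALYSIS

Unless stated otherwise, $O(\cdot)$ hides constants depending only on $D$, and $\tilde O(\cdot)$ also hides powers of $\log(KT)$.

### 4.1 Preliminaries

We first count the two families.

**Lemma 1.** *$\log|\mathcal F_H|=O(K^2H^3(H+\log K)2^{HD})$ and $\log|\mathcal F_H'|=O(K^2H^22^{H(D+2)})$.*

*Proof.* Together, the codes in (1) have $N=K|\mathcal V|\sum_in_i\le4K\ell2^{H(D+2)}$ entries. An integer vector of length $N$ and $\ell_1$-norm at most $W$ is a sum of $W$ vectors, each zero or a signed unit vector. Hence $|\mathcal F_H|\le(2N+1)^W$. Also $\log|\mathcal F'_H|\le\ell4^HK2^{HD}\log(2^H+1)$. Both claims follow from $\ell=O(KH)$. ∎

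The next lemma is the main step.

**Lemma 2.** *Under Assumption 2, some $f\in\mathcal F_H$ satisfies $\sup_{\boldsymbol x}|f(\boldsymbol x)-F(\boldsymbol x)|=O(BKH^22^{-H})$.*

*Proof.* We draw random codes and show that, with positive probability, they are both short and accurate.

*The codes.* Draw $(\omega,U_1,\dots,U_K)$. Let $\delta_k(v)=r_k(v)-r_k(\mathrm{par}(v))$, with $\delta_k(v)=r_k(v)$ at the root. For $v$ of level $h$, Assumption 2 gives
$$\mathbb E|\delta_k(v)|\le\sqrt D\,2^{-h}.\tag{2}$$
Define the stage-$i$ code by $z^i_k(v)=\langle2^{i-h}\delta_k(v)\rangle$. Then $z^{i-1}=\langle z^i/2\rangle$, and $z^{-1}=0$ because $|\delta_k(v)|\le1$. For $0\le i\le2H$ and $j\le n_i$, let $z^{i,j}$ be independent copies of $z^i$, and let $f$ be given by (1).

*Length.* By (2) and $D\ge2$,
$$\mathbb E\|z^i\|_1\le K\sum_{h=0}^H2^{hD}\,2^{i-h}\sqrt D\,2^{-h}\le\sqrt DK(H+1)\,2^i\,2^{H(D-2)}.$$
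Multiplying by $n_i$ and summing over $i$ gives $\mathbb E\sum_{i,j}\|z^{i,j}\|_1\le W/2$. By Markov's inequality, $f\in\mathcal F_H$ with probability at least $1/2$.

*Accuracy.* At a node of level $h$, the rounding error $e=\delta_k(v)-2^{h-i}z_k^i(v)$ satisfies $|e|\le\min\{|\delta_k(v)|,2^{h-i}\}$. By (2),
$$\mathbb Ee^2\le2^{h-i}\,\mathbb E|\delta_k(v)|\le\sqrt D\,2^{-i},$$
which does not depend on $h$.

Fix $\boldsymbol x$. Put $Y_i=Y_i[z^i](\boldsymbol x)$ and $Y=u(r_1(v_H(x_1)),\dots,r_K(v_H(x_K)))$. The increments along a path telescope: $r_k(v_H(x_k))=\sum_{h\le H}\delta_k(v_h(x_k))$. Clipping does not increase the distance to a point of $[0,1]$. So Assumption 1 and the triangle inequality give, for all $i\ge-1$,
$$|Y-Y_i|\le2BK2^{H-i},\qquad\big(\mathbb E(Y-Y_i)^2\big)^{1/2}\le D^{1/4}BK(H+1)2^{-i/2}.\tag{3}$$
Consequently, $Z_i=Y_i-Y_{i-1}$ has standard deviation at most $\sigma_i=3D^{1/4}BK(H+1)2^{-i/2}$, and $|Z_i-\mathbb EZ_i|\le b_i=12BK2^{H-i}$.

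The stage-$i$ term of (1) is an average of $n_i$ independent copies of $Z_i$. By Bernstein's inequality, with probability at least $1-2e^{-\ell}$ it differs from $\mathbb EZ_i$ by at most
$$\sigma_i\sqrt{\frac{2\ell}{n_i}}+\frac{2b_i\ell}{3n_i}\le9D^{1/4}BK(H+1)2^{-H}.$$
These quantities depend on $\boldsymbol x$ only through its $K$ cells of level $H$. By a union bound over $2^{HKD}$ tuples of cells and $2H+1$ stages, the bound holds for all $\boldsymbol x$ and $i$ with probability at least $3/4$.

Since $Y_{-1}=u(\boldsymbol 0)$, we have $u(\boldsymbol 0)+\sum_i\mathbb EZ_i=\mathbb EY_{2H}$. Finally, $|\mathbb EY_{2H}-\mathbb EY|\le2BK2^{-H}$ by (3), and $|\mathbb EY-F(\boldsymbol x)|\le\sqrt DBK2^{-H}$ by Assumptions 1 and 2. So with probability at least $1/4$, $f$ belongs to $\mathcal F_H$ and has the claimed accuracy. ∎

**Lemma 3.** *Under Assumption 3, some $f\in\mathcal F'_H$ is within $O(BK2^{-H})$ of $F$ on $\mathcal X_1\times\dots\times\mathcal X_K$.*

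*Proof.* For each $k$ and each level-$H$ node $v$ whose cell meets $\mathcal X_k$, fix a point $x_{k,v}$ of the intersection. Draw $(\omega,U_1,\dots,U_K)$, and let $a_k(v)$ be $r_k(x_{k,v})$ rounded down to a multiple of $2^{-H}$. Set $a_k(v)=0$ at the other nodes.

By Assumptions 1 and 3, the expectation of the resulting function is within $(\sqrt D+1)BK2^{-H}$ of $F$ on the product. Average $\ell4^H$ independent copies. By Hoeffding's inequality, the average is everywhere within $2^{-H}$ of its expectation, except with probability $2^{HKD}\cdot2e^{-2\ell}<1$. ∎

We also recall the guarantee of Exp4.

**Lemma 4.** *If the experts recommend at most $A$ distinct actions in each round, the expected total reward of Algorithm 1 is at least that of any fixed expert minus $\sqrt{2AT\log|\mathcal F|}$. The actions and recommendations may depend on anything determined before the draw in Step 3.*

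*Proof.* For nonnegative losses, exponential weights satisfy
$$\sum_t\sum_gw_t(g)\hat c_t(g)-\sum_t\hat c_t(f)\le\frac{\log|\mathcal F|}\eta+\frac\eta2\sum_t\sum_gw_t(g)\hat c_t(g)^2.$$
Here $\sum_gw_t(g)\hat c_t(g)=1-u_t$, and $\hat c_t(f)$ is conditionally unbiased for the loss of $f$. The last inner sum is at most $1/p_t(S^t)$, whose conditional expectation is at most $A$. Take expectations. ∎

### 4.2 A Regret Exponent That Does Not Grow with $K$

**Theorem 1.** *Let $d=D$ under Assumption 2 and $d=D+2$ under Assumption 3. There is a learner with*
$$R(T)=\tilde O\big(BK\,\Phi_d(T,A)\big)$$
*for every state distribution and every arrival sequence.*

*Proof.* Suppose the first term of $\Phi_d$ is the smaller one, so that $A<T$. Run MCC-EW with $H=\lceil\log_2(T/A)/(d+2)\rceil$. An expert within $\epsilon$ of $F$ always recommends a $2\epsilon$-optimal super arm. By Lemmas 1–4,
$$R(T)=\tilde O\big(K\sqrt{AT2^{Hd}}+BKT2^{-H}\big)=\tilde O\big(BKA^{\frac1{d+2}}T^{\frac{d+1}{d+2}}\big).$$

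Otherwise, use the standard uniform discretization with $H=\lfloor\log_2(T)/(KD+2)\rfloor$. Give each product of $K$ level-$H$ cells an index equal to the mean of its $n$ past rewards plus $\sqrt{2\log T/n}$, or $\infty$ if $n=0$. Play an available super arm of largest index.

By the Azuma–Hoeffding inequality, with probability at least $1-2T^{-2}$, every such mean is always within $\sqrt{2\log T/n}$ of the corresponding average of $F$. A round with $n\ge1$ then costs at most $2\sqrt{2\log T/n}+2\sqrt DBK2^{-H}$. The total is
$$O\big(2^{HKD}+\sqrt{2^{HKD}T\log T}+BKT2^{-H}\big)=\tilde O\big(BKT^{\frac{KD+1}{KD+2}}\big).\qquad∎$$

**Remark 2.** *(Benign arrivals) Suppose the arriving contexts meet at most $C2^{hd}$ cells of each level $h$, for known $C$ and $d\ge2$. In Lemma 2, set the code entries of all other nodes to zero. Then $W$ may be defined with $C2^{Hd}$ in place of $2^{HD}$, and Theorem 1 holds under Assumption 2 with this $d$ and constants depending on $C$. The learner need not know which cells are met.*

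### 4.3 Matching Lower Bounds

In this subsection and in Section 5, constants may depend on both $K$ and $D$.

**Theorem 2.** *Let $u=\max$, so that $B=1$, and let the outcomes be binary. There is $c>0$ such that, for all $T\ge2$ and every learner:*

*(i) For every $M>K$, some unconstrained instance satisfying Assumption 2 has $R(T)\ge c\,\Phi_D\big(T,\binom MK\big)/\log T$.*

*(ii) For every $A\ge2$, some instance satisfying Assumption 2 has $R(T)\ge c\,\Phi_D(T,A)/\log T$, and some instance satisfying Assumption 3 has $R(T)\ge c\,\Phi_{D+2}(T,A)/\log T$.*

Encode an outcome $r$ by the sign $y=1-2r$, and define
$$P_\theta(y_1,\dots,y_K)=2^{-K}(1-\theta\,y_1\cdots y_K).$$
A super arm with outcome law $P_\theta$ has expected reward $1-2^{-K}+2^{-K}\theta$. We first analyze an abstract problem, and then realize it by hidden states.

**Lemma 5.** *Let $\mathcal E$ be a finite set of candidates and let $a\ge2$. Each candidate is planted independently with probability $q=1/(4a)$. Playing it returns a fresh sample from $P_\theta$ if it is planted, and from $P_0$ otherwise. The rounds offer i.i.d. menus of $a$ candidates, independent of the planting, and all candidates are equally likely to be offered. Suppose that $\theta>0$ and*
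$$\theta^2(1+T/|\mathcal E|)\le1/100.\tag{4}$$
*Then, for every learner, any set of plantings of probability at least $39/40$ contains one for which some fixed sequence of menus gives $R(T)\ge2^{-K}\theta T/40$.*

*Proof.* Let $T_e$ and $N_e$ count the rounds in which $e$ is offered and played, respectively. Let $m_e=\mathbb E[N_e\mid e\text{ not planted}]$. We have $\mathrm{KL}(P_0\|P_\theta)=-\frac12\log(1-\theta^2)\le\theta^2$.

Condition on the menus and on the status of the other candidates, and apply the chain rule and Pinsker's inequality to $N_e\in[0,T_e]$. Removing the conditioning by the Cauchy–Schwarz inequality gives
$$\mathbb E[N_e\mid e\text{ planted}]\le m_e+\theta\sqrt{m_e\,\mathbb ET_e^2/2}.$$
Now $\sum_em_e\le T/(1-q)\le8T/7$. Since $T_e$ is binomial, $\sum_e\mathbb ET_e^2\le Ta+T^2a^2/|\mathcal E|$. Multiply the display by $q$, sum over $e$, and apply Cauchy–Schwarz again. The expected number of plays of planted candidates is at most
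$$\frac T7+\frac{\theta T}4\sqrt{\frac1a+\frac T{|\mathcal E|}}\le\frac T7+\frac T{40}.$$

A menu contains a planted candidate with probability at least $aq-(aq)^2/2=7/32$. So in at least $(\frac7{32}-\frac17-\frac1{40})T\ge T/20$ rounds on average, a planted candidate is offered and none is played. The excluded plantings contribute at most $T/40$ to this average. Each such round costs $2^{-K}\theta$. ∎

*A template.* Let $V\subset\mathcal X$ be a set of centers at mutual distance at least $2s$, and let $\phi_v(x)=\max\{0,1-\|x-v\|_2/s\}$. The state consists of a random vector $\sigma\in\{\pm1\}^V$ and an independent $\xi\sim\mathrm{Bernoulli}(p)$. Set
$$\mu_\omega(x)=\frac12\Big(1-\xi\sum_{v\in V}\sigma_v\phi_v(x)\Big).\tag{5}$$
Any combination of the $\phi_v$ with coefficients in $[-1,1]$ is $(1/s)$-Lipschitz. Hence Assumption 2 holds when $p\le2s$.

Write $\sigma_I=\prod_{v\in I}\sigma_v$. For base arms placed at a nonempty set $I$ of centers,
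$$\mathbb E\prod_{v\in I}y_v=p\,\mathbb E\sigma_I.\tag{6}$$
These moments determine the joint law of the outcomes.

*Proof of Theorem 2.* Let $d=D$ or $d=D+2$ according to the claim, and let $A=\binom MK$ in (i). For a large constant $C$, put
$$g=\big\lceil CT/\Phi_d(T,A)\big\rceil=\Big\lceil C\max\big\{(T/A)^{\frac1{d+2}},\,T^{\frac1{KD+2}}\big\}\Big\rceil.$$
We will construct the problem of Lemma 5 with
$$|\mathcal E|\ge c_1\min\{Ag^d,g^{KD}\},\qquad \frac{c_1}{g\log g}\le\theta\le\frac1g,\tag{7}$$
where $c_1>0$ does not depend on $C$. Then (4) holds for large $C$. It remains to show that, with probability at least $39/40$, the planting is realized by a valid instance. Lemma 5 then gives regret $\Omega(T/(g\log g))$, as claimed. We use the Chernoff bound $\mathbb P(X\ge k)\le2^{-k}$, valid for a binomial $X$ and $k\ge6\,\mathbb EX$.

*(i)* Take the $n=g^D$ centers of a regular grid of cubes, with $s=1/(2g)$. Put $m=\min\{M,n\}$ and $G=\min\{n,\lfloor m^{K/(K-1)}\rfloor\}$, so that $K<m\le G$. Form $\lfloor n/G\rfloor$ disjoint groups of $G$ centers. The candidates are the $K$-subsets that lie within a group, so
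$$|\mathcal E|=\Omega(nG^{K-1})=\Omega(\min\{nM^K,n^K\}).$$
In each round, base arms arrive at a uniform $m$-subset of a uniform group. Thus $a=\binom mK$.

The number of planted candidates through a center is binomial, with mean at most $G^{K-1}/\binom mK\le K^K$. So with probability at least $39/40$, all these numbers are at most a fixed integer $\Delta=O(\log g)$. In that case, greedily color the planted candidates with $\Lambda=K\Delta$ colors so that candidates of the same color are disjoint.

To draw $\sigma$, choose one of the $\Lambda$ colors uniformly. Then choose $\sigma$ uniformly subject to $\sigma_e=-1$ for all candidates $e$ of that color. For $1\le|I|\le K$, this gives $\mathbb E\sigma_I=-1/\Lambda$ if $I$ is planted, and $\mathbb E\sigma_I=0$ otherwise.

Take $p=s$, so that Assumption 2 holds. By (6), planted candidates have law $P_\theta$ with $\theta=s/\Lambda$, and the others have law $P_0$. This gives (7).

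*(ii)* Let $\mathcal X_k=\{x\in\mathcal X:(k-1)/K<x^{(1)}<k/K\}$ and $s=1/(2Kg)$. Each $\mathcal X_k$ contains $n=g^D$ disjoint open balls of radius $s$. Let $V_k$ be the set of their centers.

Let $\rho=1$ if $d=D$, and let $\rho$ be the largest odd integer not exceeding $g^2/2$ if $d=D+2$. Choose disjoint blocks $J_1,\dots,J_\rho\subseteq V_1$ of size $\lfloor n/\rho\rfloor\ge2$. Put $a=\min\{A,\lfloor n/\rho\rfloor n^{K-2}\}$, and fix sets
$$\mathcal C_j\subseteq J_j\times V_2\times\dots\times V_{K-1},\qquad|\mathcal C_j|=a.$$
A menu is $\mathcal C_j\times\{b\}$ for a uniform pair $(j,b)\in[\rho]\times V_K$. These menus partition $\mathcal E$, and $|\mathcal E|=\rho na$ satisfies (7). With probability at least $39/40$, each menu contains at most $\Lambda$ planted candidates, for a fixed integer $\Lambda=O(\log g)$.

For such a planting, draw independent uniform signs $\sigma_v$ on $V_1\cup\dots\cup V_{K-1}$, and a uniform $i\in[\Lambda]$. If menu $(j,b)$ has an $i$th planted candidate $(e,b)$, let $\psi_{j,b}=\sigma_e$. Otherwise let $\psi_{j,b}$ be a fresh uniform sign. For $b\in V_K$, set
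$$\sigma_b=-\mathrm{sign}(\psi_{1,b}+\dots+\psi_{\rho,b}).$$
The multilinear expansion of the majority function has no constant term. Each of its linear coefficients equals $\tau=\mathbb E|X|/\rho$, where $X$ is a sum of $\rho$ independent uniform signs. By Hölder's inequality, $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}$, so $\tau\ge(3\rho)^{-1/2}\ge s$.

Let $I$ be a nonempty set with at most one center from each $V_k$. If $I$ misses $V_K$, then $\mathbb E\sigma_I=0$. Otherwise write $I=e\cup\{b\}$, condition on $i$, and expand $\sigma_b$.

- A monomial containing a fresh sign is uncorrelated with $\sigma_e$.
- Any other monomial of degree at least two contains at least two signs from $V_1$, each exactly once, because the blocks are disjoint. It is also uncorrelated with $\sigma_e$.
- A linear term contributes only if $(e,b)$ is the $i$th planted candidate of its menu.

Hence $\mathbb E\sigma_I=-\tau/\Lambda$ if $I$ is planted, and $\mathbb E\sigma_I=0$ otherwise. Take $p=s/\tau\le1$. By (6), this realizes the planting with $\theta=s/\Lambda$, as (7) requires.

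If $\rho=1$, then $p=s$ and Assumption 2 holds. For either value of $\rho$, the same moments show that, on $\mathcal X_1\times\dots\times\mathcal X_K$,
$$F(\boldsymbol x)=1-2^{-K}+2^{-K}\theta\sum_{(v_1,\dots,v_K)\text{ planted}}\ \prod_{k=1}^K\phi_{v_k}(x_k).$$
This is Lipschitz in each $x_k$ with constant $2^{-K}\theta/s\le1$, so Assumption 3 holds. ∎

### 4.4 Regret When the Reward is Submodular

Theorem 2(i) shows that exact regret must pay for the $\binom MK$ super arms. Approximation removes this cost.

Call $u$ *submodular* if it is defined on all finite multisets of outcomes, $u(\emptyset)=0$, and the gain from adding an outcome is nonnegative and does not increase as the multiset grows. We require values in $[0,1]$ and Assumption 1 for every size. The maximum is an example.

**Theorem 3.** *For the unconstrained problem with submodular $u$ and Assumption 2, there is a learner with*
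$$R_{1-1/e}(T)=\tilde O\Big(BK^2\min\Big\{M^{\frac1{D+2}}T^{\frac{D+1}{D+2}},\ T^{\frac{2D+1}{2D+2}}\Big\}\Big).$$

*Proof.* As in [Streeter and Golovin, 2008], fill the slots in order with $K$ learners. Learner $k$ runs Algorithm 1 with the family $\mathcal F_H$ built for $k$-tuples. Given the base arms $S_{k-1}^t$ already chosen, its actions are the extensions $S^t_{k-1}+m$ by one further base arm, ordered by the index $m$. Its reward is $u$ applied to the first $k$ outcomes, which the semi-bandit feedback reveals.

The experts are constant on cells of level $H$, so they recommend at most $A'=\min\{M,2^{HD}\}$ distinct actions. Write $F_t(S)$ for the expected reward of a set $S$ in round $t$. By Lemmas 1, 2 and 4, for each $k$,
$$\mathbb E\sum_t\Big[\max_mF_t(S_{k-1}^t+m)-F_t(S_k^t)\Big]\le\Gamma,\qquad\Gamma=\tilde O\big(K\sqrt{A'T2^{HD}}+BKT2^{-H}\big).$$

The function $F_t$ is an average of monotone submodular functions. So the best extension gains at least $(\mathrm{opt}_t-F_t(S_{k-1}^t))/K$, where $\mathrm{opt}_t$ is the best value of a $K$-subset. Thus $\Delta_k=\mathbb E\sum_t(\mathrm{opt}_t-F_t(S_k^t))$ satisfies $\Delta_k\le(1-1/K)\Delta_{k-1}+\Gamma$. It follows that $\Delta_K\le e^{-1}\sum_t\mathrm{opt}_t+K\Gamma$.

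Take $2^H$ of order $\max\{(T/M)^{1/(D+2)},T^{1/(2D+2)}\}$ to finish the proof. ∎

## 5 COMPUTATION

MCC-EW enumerates exponentially many experts. For fixed $K$ and $D$, whether this can be avoided depends on whether continuity holds in every state or only on average.

### 5.1 An Efficient Algorithm When Every State is Lipschitz

We use sparse grids [Bungartz and Griebel, 2004]. Tensor structure gives a similar gain in covariance estimation [Cai and Yuan, 2010].

**Theorem 4.** *If the outcomes are binary and every $\mu_\omega$ is $1$-Lipschitz, a learner running in time polynomial in $A$ and $T$ has $R(T)=O(\sqrt A\,T^{(D+1)/(D+2)}\log^KT)$.*

*Proof.* With $f^1_\omega=\mu_\omega$ and $f^0_\omega=1-\mu_\omega$,
$$F(\boldsymbol x)=\sum_{\boldsymbol b\in\{0,1\}^K}u(\boldsymbol b)\,\mathbb E\prod_kf_\omega^{b_k}(x_k).$$
Expand each factor into its increments along the tree. The level-$h$ increment is constant on level-$h$ cells and is bounded by $\sqrt D2^{-h}$. Keep only the products whose levels satisfy $h_1+\dots+h_K\le H$. The error is
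$$\epsilon=O\Big(\sum_{j>H}j^{K-1}2^{-j}\Big)=O(H^{K-1}2^{-H}).$$
What remains is a linear combination, with $O(1)$ coefficients, of $n=O(H^{K-1}2^{HD})$ indicators of products of cells.

Predict the reward from these indicators with the Vovk–Azoury–Warmuth forecaster. For labels in $[0,1]$ and features in $\{0,1\}^n$, its total squared error exceeds that of any weight vector $w$ by at most $\|w\|_2^2+n\log(1+T)$ [Cesa-Bianchi and Lugosi, 2006, Theorem 11.8]. The labels have conditional mean $F$. So for $2^H$ of order $T^{1/(D+2)}$, the predictions $\hat F_t$ satisfy
$$Q:=\mathbb E\sum_t(\hat F_t-F)^2(\boldsymbol x^t_{S^t})=O(n\log T+T\epsilon^2)=O(T^{\frac D{D+2}}\log^{2K}T).$$

Select super arms by inverse gap weighting. Fix a maximizer of $\hat F_t$ in $\mathcal S^t$. Give every other $S$ the probability $1/(|\mathcal S^t|+\gamma\hat\Delta_S)$, where $\hat\Delta_S$ is its predicted gap, and give the remainder to the maximizer. By [Foster and Rakhlin, 2020, Lemma 3], the expected regret of a round is at most $2A/\gamma$ plus $\gamma/4$ times the expected value of $(\hat F_t-F)^2$ at the played super arm. Hence $R(T)\le2AT/\gamma+\gamma Q/4$. Tuning $\gamma$ to the bound on $Q$ proves the claim. ∎

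### 5.2 A Conditional Barrier Under Average Continuity

We use the $K$-partite form of a standard conjecture on random parity equations [Feige, 2002, Alekhnovich, 2003]. Its threshold was connected to tensor completion by [Barak and Moitra, 2016].

**Conjecture 1.** *(Noisy XOR) Fix $K\ge3$ and a small $\kappa>0$. Let $V_1,\dots,V_K$ be disjoint sets of size $n$, with uniform secret signs $\chi_v$. Draw $m=2\lfloor n^{K/2-\kappa}\rfloor$ independent uniform tuples $e\in\prod_kV_k$. In the planted case, each is labeled by $\chi_e=\prod_{v\in e}\chi_v$, flipped independently with probability $1/4$. In the null case, the labels are independent uniform signs. Every randomized polynomial-time test has advantage $o(1)$ in distinguishing the two cases.*

**Theorem 5.** *Assume Conjecture 1, and let $K\ge3$, $A=2$ and $u=\max$. No learner running in time polynomial in $T$ has regret $O(T^\beta)$ uniformly over instances satisfying Assumption 2, for any $\beta<\frac{KD/2+1}{KD/2+2}$.*

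*Proof.* We turn such a learner into a test.

*The instance.* Take $n=g^D$, with the centers $V_k$ and radius $s$ of Theorem 2(ii). In (5), let $p=\theta=s$ and $\sigma_v=\zeta_k\chi_v$ for $v\in V_k$. Here $\zeta\in\{\pm1\}^K$ is uniform subject to $\prod_k\zeta_k=-1$. Assumption 2 holds, and by (6), the tuple $e$ has law $P_{\theta\chi_e}$.

Pair up the $m$ tuples, and offer each pair for $L=\lfloor g^2/\log^2g\rfloor$ consecutive rounds. Then $T=g^{KD/2+2-\kappa D-o(1)}$. For small $\kappa$ we have $T^\beta=o(\theta T)$.

*Simulating the feedback.* A sample from $P_{\theta\chi_e}$ can be generated from its parity $-\prod_ky_k$, which is a sign with mean $\theta\chi_e$. We therefore need a tape $\pi\in\{\pm1\}^L$ of such signs for each tuple. We produce it from the label, in the manner of [Ma and Wu, 2015].

Let $Q_\pm$ be the law of $L$ independent signs with mean $\pm\theta$, and let $\bar Q=(Q_++Q_-)/2$. Then $Q_\pm=(1\pm\nu)\bar Q$, where
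$$\nu(\pi)=\tanh\Big(\mathrm{artanh}(\theta)\sum_i\pi_i\Big).$$
We have $|\nu|\le2\theta|\sum_i\pi_i|$ and $\theta^2L=O(\log^{-2}g)$. Hence $\mathbb E_{\bar Q}|\nu|=o(1)$, and Hoeffding's inequality gives $\bar Q(|\nu|>1/2)=e^{-\Omega(\log^2g)}$.

Put $\tilde\nu=\nu\,\mathbb I\{|\nu|\le1/2\}$. Given a label $\lambda$, draw $\pi\sim\bar Q$. Keep it with probability $1/2+\lambda\tilde\nu(\pi)$, and negate it otherwise. Since $\tilde\nu$ is odd and $\bar Q$ is symmetric, the tape has law $(1+2\lambda\tilde\nu)\bar Q$.

In the planted case, $\mathbb E[\lambda\mid\chi,e]=\chi_e/2$. So given the secret and the tuples, the tapes are independent with laws $(1+\chi_e\tilde\nu)\bar Q$. Jointly, they are within $me^{-\Omega(\log^2g)}=o(1)$ of the exact tapes in total variation.

*The test.* Run the learner on these tapes, choose a uniform round, and output the label $\lambda^*$ of the tuple played in it. Let $\chi^*$ be the secret parity of that tuple. In the planted case, the better parity in a pair has mean $1/2-o(1)$. Regret $o(\theta T)$ therefore implies $\mathbb E\chi^*\ge1/2-o(1)$.

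Now replace the two tapes of the chosen round's pair by independent draws from $\bar Q$. This changes the joint law of all variables by $o(1)$ in total variation. Afterwards, the learner's choice is independent of these two labels, given the secret and the tuples. Thus $\mathbb E\lambda^*=\frac12\mathbb E\chi^*+o(1)\ge1/4-o(1)$ in the planted case, and $\mathbb E\lambda^*=o(1)$ in the null case. This contradicts Conjecture 1. ∎

## 6 CONCLUSION

We determined the minimax regret of CCV-MAB with dependent base arms, up to logarithms, for all fixed $K,D\ge2$ and all $A$ and $T$. With boundedly many super arms per round, the relevant dimension is $D$ when outcomes are Lipschitz on average. It is $D+2$ when only the expected reward is Lipschitz. The size of the super arm returns to the exponent when very many super arms are available or, conditionally, when computation is limited.

We have not settled the case $D=1$. We also leave open whether the factor $\sqrt A$ in Theorem 4 can be removed.
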